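# The Limits of Cognitive Coupling in Linear-Quadratic Deception Games with Private Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu solved linear-quadratic games among deceptive robots under the hypothesis that a matrix built from all robots' beliefs is nonsingular. This paper determines how far that hypothesis can be removed. We consider finite-horizon games with positive definite costs and uniquely solvable complete-information Riccati equations. Only the targets are private, they are bounded, and beliefs follow a prescribed schedule that need not come from a common prior. There are three results. First, a number $\rho^*$ determined by the dynamics and cost matrices gives a sharp threshold. If $\rho^*<1$, all beliefs yield a unique equilibrium and the price of deception is bounded away from zero. If $\rho^*\ge1$, that price can approach zero, and if $\rho^*>1$, the equilibrium can fail to exist. Second, if $\rho^*=1+\delta$ with $0<\delta\le1$ and actions have dimension $m$, then $O_m(\delta^{-(m-1)/2})$ types per robot suffice to destroy the equilibrium. For every $m\ge3$, we construct three-robot games that need this many as $\delta\to0$. Third, no algorithm decides whether a one-stage three-robot game has an equilibrium for all beliefs and targets, or whether its price of deception is bounded away from zero. Both questions are decidable for two robots. Both lower bounds also hold for four robots whose costs differ only in their targets.

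**Note to Practitioners.** A deceiver who plants inconsistent beliefs can make a Riccati-based multi-robot planner singular, even if the robots share their cost matrices. For the private-target model studied here, the condition $\rho^*<1$ excludes this failure for all beliefs. When the condition holds, a finite computation certifies it. With three or more robots, testing the planner on a small number of types cannot replace such a certificate.

## I. Introduction

A robot that is unsure of another robot's goal must predict that robot's action. The action depends on the other robot's beliefs, which in turn concern the first robot. Huang and Zhu [1] call this dependence *cognitive coupling*. Their model of robot deception lets each type of each robot hold its own belief, so it can describe beliefs that have been manipulated. For Linear-Quadratic (LQ) games with extrinsic beliefs, their Theorem 1 gives a unique Perfect Bayesian Nash Equilibrium (PBNE). Its main hypothesis is that a matrix $\mathbf W^{0,k}(\beta)$ is nonsingular at every stage $k$ and belief state $\beta$. Their receding-horizon algorithm inverts the same matrix. Their Price of Deception (PoD) divides the complete-information cost by the resulting equilibrium cost.

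A designer knows the dynamics and cost matrices but may not know which beliefs a deceiver will induce. This raises three questions. First, which matrices make the hypothesis true for all beliefs? Second, when it can fail, how many types does a failure require? Third, can the hypothesis be replaced by a test on the matrices alone?

We answer these questions for games with private targets, positive definite costs, prescribed beliefs, and uniquely solvable complete-information Riccati equations. The answer to the first is a growth rate $\rho^*$ of products of best-response matrices. Theorem 1 shows that the hypothesis always holds when $\rho^*<1$ and can fail when $\rho^*>1$. With bounded targets, the PoD is bounded away from zero exactly when $\rho^*<1$.

For the second question, let $\rho^*=1+\delta$ with $\delta>0$ small. Two robots never need more than $\lceil\pi/\sqrt\delta\rceil$ types, whatever the dimension of their actions. For three robots with actions of dimension $m\ge3$, Theorems 1 and 2 show that the worst case has exact order $\delta^{-(m-1)/2}$.

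The answer to the third question is yes for two robots and no for three. Theorem 3 shows that no algorithm that always halts separates $\rho^*<1$ from $\rho^*>1$, even in a fixed dimension. Theorems 2 and 3 use one-stage games, in which belief updates play no role. They therefore apply to the Bayesian model of [1] as well as to the extrinsic one. Both also hold for teams of four robots.

### A. Related Works

Complete-information LQ games are treated in [2]. Recent work on type deception in LQ games [3] considers two players with zero-sum costs and a common prior. Under a common prior, strict convexity of a team cost or strict monotonicity of a game gives uniqueness [4], [5]. Başar [6] studied quadratic decision problems in which the players use different probabilistic models. Contraction conditions sufficient for uniqueness appear in [7], [8]. For scalar actions, our threshold reduces to the familiar spectral radius of the matrix of absolute interaction coefficients, as used in robust implementation [9]. Building types out of sets of best responses is an idea of Brandenburger and Dekel [10].

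The growth rate we use is a version of the 1-radius of Jia [11] and Wang [12]. Protasov [13] described that radius through invariant convex bodies, and our proof of Lemma 1(b) starts from such a body. Ogura, Preciado, and Jungers [14] bounded the radius from below by spectral radii of Kronecker-weighted sums. Lemma 1(a) is a form of their inequality, and Lemma 1(b) shows that stochastic weights make it tight. Barthélemy and Marx [15] used a similar radius to characterize determinacy in regime-switching economies.

The 1-radius is NP-hard to approximate [16] but can be computed to any prescribed accuracy [17]. Our undecidability proof borrows the rank-one reset of Blondel and Tsitsiklis [18]. It also uses Kiefer's observation [19] that a sum of absolute values detects a negative term of a weighted automaton. That observation gives one of the two signs in Lemma 3.

To our knowledge, the exact threshold for vector actions, the tight number of types, and the undecidability of these equilibrium questions are new.

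### B. Notations and Organization of the Paper

A prime denotes transpose, and $\|x\|$ is the Euclidean norm. For a matrix $M$, $\|M\|_1$ is the sum of the absolute values of its entries. This norm is submultiplicative. For a block matrix $G$ and a *walk* $\omega=(i_0,\dots,i_\ell)$ of length $|\omega|=\ell$, put $G_\omega=G_{i_0i_1}\cdots G_{i_{\ell-1}i_\ell}$. An empty product is the identity. Table I lists the main symbols.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Numbers of robots and stages |
| $m_i$, $m$ | Action dimension of robot $i$, and $\max_i m_i$ |
| $G^k$, $T^k$ | Best-response maps without and with private types |
| $L^k_{ij}$ | Belief matrix of robot $i$ about robot $j$ |
| $\rho^*$ | Cognitive radius of the game |
| $N^*$ | Fewest types per robot that can destroy the equilibrium |
| $p^\eta$ | Price of deception |

Section II defines the game. Section III proves the threshold theorem and treats two robots. Section IV proves the two lower bounds, and Section V concludes.

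## II. Dynamic Game with Private Targets

### A. Dynamics, Costs, and Beliefs

Robots $i\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$, choose actions $u_i^k\in\mathbb R^{m_i}$. From a fixed $x^0$, the state evolves by

$$x^{k+1}=A^kx^k+\sum_iB_i^ku_i^k+w^k,\qquad 0\le k<K.\tag{1}$$

The noises are independent, with mean zero and covariance $\Sigma\succ0$. Robot $i$ of type $\theta_i$ pays

$$g_i^k=(x^k-\hat x_i^k(\theta_i))'D_i^k(x^k-\hat x_i^k(\theta_i))+\sum_j(u_j^k)'F_{ij}^ku_j^k\tag{2}$$

at stage $k$, with no action term at $k=K$. All $D_i^k$ and $F_{ij}^k$ are positive definite. Types enter only through the targets $\hat x_i^k$.

The complete-information Riccati recursion starts from $S_i^K=D_i^K$ and sets

$$\begin{aligned}
R_i^k&=F_{ii}^k+(B_i^k)'S_i^{k+1}B_i^k,\\
G_{ij}^k&=-(R_i^k)^{-1}(B_i^k)'S_i^{k+1}B_j^k\quad(j\ne i),\qquad G_{ii}^k=0,\\
H_i^k&=-(R_i^k)^{-1}(B_i^k)'S_i^{k+1}A^k,\\
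\Psi^k&=(I-G^k)^{-1}H^k,\qquad \Phi^k=A^k+\textstyle\sum_jB_j^k\Psi_j^k,\\
S_i^k&=D_i^k+(\Phi^k)'S_i^{k+1}\Phi^k+\textstyle\sum_j(\Psi_j^k)'F_{ij}^k\Psi_j^k.
\end{aligned}\tag{3}$$

Here $H^k$ and $\Psi^k$ stack the blocks $H_i^k$ and $\Psi_i^k$.

**Definition 1 (Physical Game).** A *physical game* consists of $x^0$, $\Sigma$, and the matrices in (1) and (2), subject to every $I-G^k$ in (3) being nonsingular. It is a *team* if $D_i^k$ and $F_{ij}^k$ do not depend on $i$.

**Definition 2 (Information Structure).** An *information structure* consists of finite type sets $\Theta_i$, priors $\Xi_i$, targets with $\|\hat x_i^k(\theta_i)\|\le1$, and beliefs $l_i^k(\cdot\mid\theta_i)$ on $\prod_{j\ne i}\Theta_j$ for $0\le k<K$. These data are fixed in advance and are common knowledge. The structure is *calibrated* if each $l_i^0(\cdot\mid\theta_i)$ is the product of the other robots' priors.

These are the deterministic extrinsic beliefs of [1]. They include the constant beliefs that the receding-horizon algorithm of [1] assumes at each replanning step.

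### B. Equilibrium Concept and Evaluation Metrics

We take the recursion in [1, Proposition 1] as the definition of equilibrium.

**Definition 3 (Feedback PBNE).** Strategies $u_i^k(x,\theta_i)$ form a PBNE if, for all $i,k,x,\theta_i$, they attain the minimum in

$$V_i^k(x,\theta_i)=\min_{u_i^k}\ \mathbb E_{\theta_{-i}\sim l_i^k(\cdot\mid\theta_i)}\,\mathbb E_{w^k}\big[g_i^k+V_i^{k+1}(x^{k+1},\theta_i)\big],\qquad V_i^K=g_i^K,\tag{4}$$

when the other robots follow their strategies.

For $K=1$, this is the usual Bayesian Nash equilibrium. Let $\bar V_i^0(x^0,\theta)$ be the equilibrium cost when the joint type $\theta$ is common knowledge.

**Definition 4 (Price of Deception and Breaking Number).** Fix weights $\eta_i>0$ that sum to one. The PoD of a structure with a unique PBNE is

$$p^\eta=\frac{\sum_i\eta_i\,\mathbb E_{\theta\sim\Xi}\bar V_i^0(x^0,\theta)}{\sum_i\eta_i\,\mathbb E_{\theta_i\sim\Xi_i}V_i^0(x^0,\theta_i)},$$

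where $\Xi$ is the product of the priors. The *breaking number* $N^*$ of a physical game is the least $N_0$ such that some structure with at most $N_0$ types per robot has no PBNE. If there is no such structure, $N^*=\infty$.

The normalizing constant in the PoD of [1] vanishes here because costs are positive. That paper evaluates the ratio for calibrated structures. We use it for all structures and indicate when calibration can be imposed.

**Example 1.** Three robots push a payload to $x^1=u_1+u_2+u_3+w^0\in\mathbb R$. Robot $i$ has target $\theta_i\in\{-1,1\}$ and cost $(x^1-\theta_i)^2+\frac12\sum_ju_j^2$. Each robot believes that each teammate has the opposite target with probability $7/8$. With $a_i=(u_i(1)-u_i(-1))/2$, the first-order conditions give

$$\tfrac32a_i-\tfrac34\sum_{j\ne i}a_j=1,\qquad i=1,2,3.$$

Their sum is $0=3$, so this team has no equilibrium.

## III. The Threshold of Cognitive Coupling

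### A. Belief Matrices and the Stage Equation

Let $L_{ij}^k(\theta_i,\theta_j)$ be the marginal of $l_i^k(\cdot\mid\theta_i)$ on $\theta_j$. Every family of row-stochastic matrices arises in this way, by taking product beliefs. A *profile* $z$ assigns a vector $z_i(\theta_i)\in\mathbb R^{m_i}$ to each type of each robot. Put $\|z\|_\infty=\max_{i,\theta_i}\|z_i(\theta_i)\|$ and

$$(T^kz)_i(\theta_i)=\sum_{j\ne i}G_{ij}^k\sum_{\theta_j}L_{ij}^k(\theta_i,\theta_j)z_j(\theta_j).\tag{5}$$

The matrix $\mathbf W^{0,k}$ of [1] is $I-T^k$ multiplied on the left by a block diagonal matrix with blocks $R_i^k$. Part (a) below is the private-target case of [1, Theorem 1]. We include its proof for completeness.

**Proposition 1.**

(a) *If every $I-T^k$ is nonsingular, there is a unique PBNE. It satisfies*

$$u_i^k=\Psi_i^kx+z_i^k(\theta_i),\qquad V_i^k=x'S_i^kx+x'N_i^k(\theta_i)+q_i^k(\theta_i),\tag{6}$$

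*where*

$$(I-T^k)z^k=b^k,\qquad b_i^k(\theta_i)=-\tfrac12(R_i^k)^{-1}(B_i^k)'N_i^{k+1}(\theta_i).\tag{7}$$

(b) *If some belief matrices make some $I-T^k$ singular, then a structure with the same type sets has no PBNE.*

*Proof.* (a) Suppose that $V_i^{k+1}$ has the form (6), as it does for $k+1=K$. The objective in (4) is strictly convex in $u_i^k$. Its first-order conditions are $u=H^kx+b^k+T^ku$. On profiles that do not depend on types, $T^k$ acts as $G^k$. The substitution $u=\Psi^kx+z^k$ therefore turns these conditions into (7) at every state.

The solution of (7) is unique and independent of $x$. Substituting it in (4) gives (6) at stage $k$. The coefficients $N_i^k$ and $q_i^k$ are expectations of polynomials in $z_j^k(\theta_j)$, $N_i^{k+1}$, $q_i^{k+1}$, and $\hat x_i^k$. These polynomials depend only on the physical game. In particular, if all $N_j^{k+1}$ vanish, then $z^k=0$ and $N_i^k=-2D_i^k\hat x_i^k$.

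(b) Call a structure *concentrated at stage $k$* if all targets other than $\hat x_i^{k+1}$ vanish and, at each stage $h\ne k$, beliefs are products of the priors. For $h\ne k$, the profile $T^hz$ does not depend on types. Hence $T^hz=z$ implies $G^hz=z$ and $z=0$, so $I-T^h$ is nonsingular. Play after stage $k$ is thus unique, and

$$b_i^k(\theta_i)=(R_i^k)^{-1}(B_i^k)'D_i^{k+1}\hat x_i^{k+1}(\theta_i).$$

Let $\mathcal V$ be the space of profiles with each $z_i(\theta_i)$ in the range of $(R_i^k)^{-1}(B_i^k)'$. It contains the range of $T^k$. There is $r_0>0$, depending only on the physical game, such that admissible targets produce every $b^k\in\mathcal V$ with $\|b^k\|_\infty\le r_0$.

If the range of $I-T^k$ contained $\mathcal V$, it would contain every profile $z=(I-T^k)z+T^kz$. So when $I-T^k$ is singular, some admissible $b^k$ lies outside its range. The first-order conditions then have no solution at any state. ∎

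Thus $N^*$ is the least number of types at which the hypothesis of [1, Theorem 1] can fail. With fewer types, the PBNE exists and is unique.

### B. Cognitive Radius

**Definition 5 (Cognitive Radius).** For a block matrix $G$ with zero diagonal blocks, let

$$s_\ell(G)=\sum_{|\omega|=\ell}\|G_\omega\|_1,\qquad \rho(G)=\lim_{\ell\to\infty}s_\ell(G)^{1/\ell}=\inf_{\ell\ge1}s_\ell(G)^{1/\ell}.$$

The *cognitive radius* of a physical game is $\rho^*=\max_k\rho(G^k)$.

The limit equals the infimum because $s_{\ell+\ell'}\le s_\ell s_{\ell'}$. Hence $\rho(G)<1$ if and only if some $s_\ell(G)<1$. The limit does not depend on the matrix norm, and it is at least the spectral radius of $G$. In Example 1, $\rho^*=4/3$.

We use the theorem of Bronshtein and Ivanov [20]. For $d\ge2$ and $0<\epsilon<1$, every convex body in the unit ball of $\mathbb R^d$ is within Hausdorff distance $\epsilon$ of a polytope with $O_d(\epsilon^{-(d-1)/2})$ vertices.

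This has the following consequence. For $0<\delta\le1$ and a compact convex set $Z=-Z\subset\mathbb R^m$, there is a polytope $P=-P$ with

$$(1+\delta/2)^{-1}Z\subseteq P\subseteq Z\quad\text{and at most }C_m\delta^{-(m-1)/2}\text{ vertices}.\tag{8}$$

To see this, work in the span of $Z$, of dimension $d$. The case $d\le1$ is immediate. Otherwise, John's theorem places a linear image of $Z$ between the balls of radii $d^{-1/2}$ and $1$. Apply [20] with $\epsilon=\delta/(6\sqrt d)$ and take the convex hull of the polytope and its negative. The result lies between $(1-\delta/6)Z$ and $(1+\delta/6)Z$. Dividing it by $1+\delta/6$ gives (8).

**Lemma 1.** *Let $T$ be obtained from $G$ as in (5).*

(a) *For all type sets and beliefs, $\|T^\ell z\|_\infty\le s_\ell(G)\|z\|_\infty$.*

(b) *Let $0<\lambda<\rho(G)$ and $\delta=\min\{1,\rho(G)/\lambda-1\}$. There are type sets of size at most $C_m\delta^{-(m-1)/2}$, strictly positive belief matrices, and a profile $z\ne0$ such that $Tz=\lambda z$ and $\sum_{\theta_i}z_i(\theta_i)=0$ for each $i$.*

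*Proof.* (a) The vector $(T^\ell z)_i(\theta_i)$ is a sum over walks $\omega$ of length $\ell$ that start at $i$. Each term is $G_\omega$ applied to a convex combination of values of $z$.

(b) Write $\rho=\rho(G)$. For a tuple $Z=(Z_i)$ of origin-symmetric compact convex sets $Z_i\subset\mathbb R^{m_i}$, define

$$(\mathcal TZ)_i=\sum_{j\ne i}G_{ij}Z_j,\qquad |Z|=\sum_i\sum_{a=1}^{m_i}\max_{v\in Z_i}v_a.$$

Sums of sets are Minkowski sums. Both maps are additive, positively homogeneous, monotone, and continuous in the Hausdorff metric. Each $Z_i$ lies in the ball of radius $|Z|$.

Let $Q_i=[-1,1]^{m_i}$. Then $|\mathcal T^\ell Q|=s_\ell\ge\rho^\ell$. For $t>\rho$, the series $Z^t=\sum_{\ell\ge0}t^{-\ell}\mathcal T^\ell Q$ converges and satisfies

$$Z^t=Q+t^{-1}\mathcal TZ^t,\qquad |Z^t|\ge t/(t-\rho).$$

By Blaschke's selection theorem, $Z^t/|Z^t|$ has a limit point $Z$ as $t\downarrow\rho$. It satisfies $|Z|=1$ and $\mathcal TZ=\rho Z$.

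Choose $P_i$ for $Z_i$ by (8), and put $\lambda_1=\rho/(1+\delta/2)>\lambda$. Monotonicity gives $\mathcal TP\supseteq\lambda_1Z\supseteq\lambda_1P$. Let $\Theta_i$ be the vertex set of $P_i$ and let $z_i(v)=v$. Then $z\ne0$, and the values of each $z_i$ sum to zero by symmetry.

For $v\in\Theta_i$, write $\lambda_1v=\sum_{j\ne i}G_{ij}p_j$ with $p_j\in P_j$. Each $p_j$ is the mean of a distribution on $\Theta_j$. Let row $v$ of $L_{ij}$ give weight $\lambda/\lambda_1$ to that distribution and the remaining weight to the uniform distribution. This row is positive and has mean $(\lambda/\lambda_1)p_j$. Hence $Tz=\lambda z$. ∎

**Theorem 1 (Sharp Threshold).** *Fix a physical game.*

(a) *If $\rho^*<1$, every information structure has a unique PBNE. There is $c>0$, depending only on the physical game, such that $c\le p^\eta\le1/c$ for all structures.*

(b) *If $\rho^*\ge1$, the infimum of $p^\eta$ over structures with a unique PBNE is zero.*

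(c) *If $\rho^*>1$ and $\delta=\min\{1,\rho^*-1\}$, then $N^*\le C_m\delta^{-(m-1)/2}$.*

*If $\rho^*=\rho(G^k)$ for some $k\ge1$, the structures that prove (b) and (c) can be taken calibrated.*

*Proof.* Every equilibrium cost of robot $i$ at stage $0$ is at least $\operatorname{tr}(D_i^K\Sigma)>0$. By Proposition 1 with one type per robot, $\bar V_i^0$ is continuous in the targets, which range over a compact set. The numerator of $p^\eta$ therefore lies between two positive constants.

(a) By Lemma 1(a), $I-T^k$ has an inverse of norm at most $\sum_{\ell\ge0}s_\ell(G^k)<\infty$. Proposition 1 gives a unique PBNE. Backward induction through (7) bounds $z^k$, $N_i^k$, and $q_i^k$ independently of the structure. So the denominator also lies between two positive constants.

(b) Choose $k$ with $\rho(G^k)=\rho^*$. Apply Lemma 1(b) with $\lambda<1$ close to one, and normalize $\|z\|_\infty=1$. Mixing all beliefs with uniform beliefs, with weight $s$ on the latter, changes the eigenvalue of $z$ to $(1-s)\lambda$. The determinant of $I-T^k$ is a polynomial in $s$. It is nonzero at $s=1$, where beliefs do not depend on types. We may therefore assume that $I-T^k$ is nonsingular and $T^kz=\lambda z$, with $\lambda<1$ still arbitrarily close to one.

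Use a structure concentrated at stage $k$ with $b^k=r_0z$. This is admissible because $z=T^kz/\lambda\in\mathcal V$. The PBNE is unique, and $z^k=r_0z/(1-\lambda)$. Choose $j,\theta_j$ with $\|z_j(\theta_j)\|=1$, and give this type prior probability $1/2$.

The stage-$k$ targets vanish, so at every state $x$ this type pays

$$g_j^k\ge c_1\big(\|x\|^2+\|\Psi_j^kx+z_j^k(\theta_j)\|^2\big)\ge c_2\|z_j^k(\theta_j)\|^2=\frac{c_2r_0^2}{(1-\lambda)^2}.$$

The constants $c_1,c_2>0$ depend only on the physical game. All other costs are nonnegative, so $V_j^0(x^0,\theta_j)$ obeys the same bound. Thus $p^\eta\to0$ as $\lambda\uparrow1$.

(c) Apply Lemma 1(b) with $\lambda=1$ at the same stage $k$, and then Proposition 1(b).

Finally, a structure concentrated at a stage $k\ge1$ is calibrated. ∎

**Remark 1 (Receding-Horizon Control).** If $\rho^*<1$, the receding-horizon algorithm of [1] never meets a singular matrix, whatever beliefs its updates produce. If $\rho^*>1$, some finite type sets and initial beliefs make it fail at its first planning step.

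### C. Two Robots

**Proposition 2.** *Let $N=2$ and $M^k=G_{12}^kG_{21}^k$.*

(a) *The spectral radius of $M^k$ is $\rho(G^k)^2$.*

(b) *$N^*=\infty$ if and only if no eigenvalue of any $M^k$ is a root of unity or has modulus greater than one.*

(c) *If $\rho^*>1$ and $\delta=\min\{1,\rho^*-1\}$, then $N^*\le\lceil\pi/\sqrt\delta\rceil$.*

*In particular, for rational data, both $N^*=\infty$ and $\rho^*<1$ are decidable.*

*Proof.* Only alternating walks contribute to $s_\ell$, so (a) is Gelfand's formula. A Schur complement gives

$$\det(I-T^k)=\det\big(I-(L_{12}^kL_{21}^k)\otimes M^k\big).$$

This vanishes exactly when the reciprocal of an eigenvalue of $M^k$ is an eigenvalue of the stochastic matrix $L_{12}^kL_{21}^k$. Eigenvalues of a stochastic matrix lie in the closed unit disc, and those on the circle are roots of unity.

Conversely, take $L_{21}^k=I$ and let $L_{12}^k$ be a circulant stochastic matrix of order $N_0$. Every point in the convex hull of the $N_0$th roots of unity is an eigenvalue of such a matrix. For $N_0\ge3$, this hull contains the disc of radius $\cos(\pi/N_0)$. This proves (b). For $N_0=\lceil\pi/\sqrt\delta\rceil$, we have $\cos(\pi/N_0)\ge1-\delta/2\ge(1+\delta)^{-2}$, which proves (c). ∎

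The proof shows that $N^*$ is determined exactly by Karpelevich's description [21] of the eigenvalues of stochastic matrices of each order. It also shows that, at $\rho^*=1$, the breaking number can be either finite or infinite.

## IV. Lower Bounds for Three Robots and Four Teammates

The games in this section have one stage. We specify them through their coupling matrices.

**Lemma 2.** *Let $G$ have zero diagonal blocks, with $I-G$ nonsingular. Then $G=G^0$ for a one-stage physical game. If $W=R(I-G)$ is symmetric positive definite for a block diagonal $R\succ0$, the game can be taken to be a team. For rational $G$ and $R$, the game is rational and computable.*

*Proof.* Take $R=I$ in the first case, and put $W=R(I-G)$ in both cases. Let the state space be $\bigoplus_i\mathbb R^{m_i}$ and let $B_i^0$ be the coordinate embeddings. Set $x^0=0$, $A^0=D_i^0=\Sigma=I$, and $F_{ij}^0=\epsilon I$ for a small rational $\epsilon>0$.

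For a team, take $D_i^1=W-\epsilon I$. Otherwise, let $D_i^1$ be the symmetric matrix whose $i$th block row is that of $W-\epsilon I$ and whose complementary principal submatrix is a large multiple of the identity. A Schur complement shows that it is positive definite. In both cases, (3) gives $R_i^0=W_{ii}$ and $G_{ij}^0=-W_{ii}^{-1}W_{ij}=G_{ij}$ for $j\ne i$. ∎

### A. The Number of Types Needed to Destroy Equilibrium

We now show that the exponent in Theorem 1(c) is optimal. We use the following spectral gap. For each $m\ge3$, there are $O_1,O_2\in SO(m)$ and $\gamma_0>0$ such that

$$\sum_{a=1}^2\|\phi-\phi\circ O_a'\|_{L^2}^2\ge\gamma_0\operatorname{Var}(\phi)\qquad\text{for all }\phi\in L^2(\mathbb S^{m-1}),\tag{9}$$

where the sphere carries its uniform probability measure.

This follows from the theorem of Benoist and de Saxcé [22]. Consider a finite symmetric set that generates a dense subgroup of a connected compact simple Lie group. If its adjoint matrices have algebraic entries in some basis, then averaging over the set has norm less than one on mean-zero $L^2$ functions. Apply this to $SO(m)$ when $m\ne4$, and to the unit quaternions acting on $\mathbb R^4$ when $m=4$. These groups act transitively on the sphere. A suitable pair $O_1,O_2$ exists because rational matrices are dense in them and the pairs that generate dense subgroups form a nonempty open set [23].

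**Theorem 2 (Tight Number of Types).** *For every $m\ge3$, there are $c_m,\delta_m>0$ with the following property. For each $0<\delta<\delta_m$, there are a one-stage three-robot game and a one-stage four-robot team, with all $m_i=m$ and $\rho^*=1+\delta$, for which*

$$c_m\,\delta^{-(m-1)/2}\le N^*\le C_m\,\delta^{-(m-1)/2}.$$

*Proof.* The upper bound is Theorem 1(c). For the lower bound, we show that the support functions of a fixed profile of $T$ are nearly constant on a large set. Few types cannot achieve this.

*Step 1: Construction.* For $i\ne j$, put

$$G_{ij}=\frac{1+\delta}{N-1}U_{ij}.$$

For $N=3$, take $U_{23}=O_1$ and $U_{32}=O_2$. For $N=4$, take $U_{23}=U_{32}'=O_1$ and $U_{24}=U_{42}'=O_2$. All other $U_{ij}$ are the identity. Products of these matrices are orthogonal, so $\rho(G)=1+\delta$.

Let $\mu$ be the uniform probability measure on $\mathcal N\times\mathbb S^{m-1}$. For a function $\phi$ on this space, write $\phi_i=\phi(i,\cdot)$ and

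$$(\mathcal A\phi)_i(y)=\frac1{N-1}\sum_{j\ne i}\phi_j(U_{ij}'y).$$

There is $\gamma\in(0,1)$, depending only on $m$, such that

$$\langle\phi,\phi-\mathcal A\phi\rangle_\mu=\frac1{2N(N-1)}\sum_{i\ne j}\|\phi_i-\phi_j\circ U_{ij}'\|_{L^2}^2\ge\gamma\operatorname{Var}_\mu(\phi).\tag{10}$$

The equality follows by expanding the squares. For the inequality, the terms with $j=1$ bound each $\|\phi_i-\phi_1\|_{L^2}$. The terms containing $O_a$ then bound $\|\phi_1-\phi_1\circ O_a'\|_{L^2}$ by the triangle inequality. By (9), they bound the distance from $\phi_1$, and hence from $\phi$, to a constant.

Applying (10) to the mean-zero function $\phi_i(y)=y'v_i$ gives

$$v'Gv\le(1+\delta)(1-\gamma)\|v\|^2.$$

Take $\delta_m=\gamma$. Then $v'(I-G)v>0$ for $v\ne0$. For $N=4$, the matrix $G$ is also symmetric. Lemma 2 now gives the required game and team.

*Step 2: An upper bound for a fixed profile.* Suppose that $Tz=z$ and $\|z\|_\infty=1$, with at most $N_0$ types per robot. Define $h_i(y)=\max_{\theta_i}|y'z_i(\theta_i)|\le1$. Equation (5) gives

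$$h\le(1+\delta)\mathcal Ah\le\mathcal Ah+\delta.$$

Let $t_m>0$ be the median of $|y_1|$ on the sphere. Some $z_i(\theta_i)$ is a unit vector, so $\mu(h\ge t_m)\ge1/(2N)\ge1/8$. Let $t$ be the largest number with $\mu(h\ge t)\ge1/8$. Then $t\ge t_m$ and $\mu(h>t)\le1/8$.

Put $\phi=\max\{h-t,0\}$ and $\bar\phi=\int\phi\,d\mu$. We have $\phi\le\mathcal A\phi+\delta$. The Cauchy–Schwarz inequality gives $\bar\phi^2\le\frac18\int\phi^2d\mu$, so $\operatorname{Var}_\mu(\phi)\ge7\bar\phi^2$. By (10), $7\gamma\bar\phi^2\le\delta\bar\phi$. Therefore

$$\bar\phi\le\delta/(7\gamma).\tag{11}$$

*Step 3: A lower bound from the number of types.* In this step, $c$ denotes positive constants that depend only on $m$. For some $i$, the set $\{y:h_i(y)\ge t\}$ has spherical measure at least $1/8$. It is a union of at most $2N_0$ caps $\{y:y'v\ge t\}$, where $v=\pm z_i(\theta_i)$ and $\|v\|\ge t$. The angular radius $\alpha_v<\pi/2$ of such a cap satisfies $\|v\|\cos\alpha_v=t$.

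The Vitali covering lemma gives a disjoint subfamily whose caps cover this union after their radii are tripled. Hence $\sum_v\alpha_v^{m-1}\ge c$ over the subfamily. On the concentric cap of radius $\alpha_v/2$,

$$\phi_i\ge\|v\|\big(\cos(\alpha_v/2)-\cos\alpha_v\big)\ge t_m\alpha_v^2/7.$$

Integrating over these disjoint caps and applying Hölder's inequality yields

$$\bar\phi\ge c\sum_v\alpha_v^{m+1}\ge c\,(2N_0)^{-2/(m-1)}\Big(\sum_v\alpha_v^{m-1}\Big)^{\frac{m+1}{m-1}}\ge c\,N_0^{-2/(m-1)}.$$

With (11), this gives $N_0\ge c_m\delta^{-(m-1)/2}$. With fewer types, $I-T$ is nonsingular for all beliefs, and Proposition 1 gives a unique PBNE. ∎

**Remark 2 (Planar Actions).** The exponent $1/2$ for $m=2$, and in Proposition 2(c), is also optimal. Take two robots with $G_{12}=(1+\delta)I$, and let $G_{21}$ be $1+\delta$ times the rotation by $\sqrt\delta$. Singularity requires a stochastic matrix with the eigenvalue $\zeta=(1+\delta)^{-2}e^{\mathrm i\sqrt\delta}$. The eigenvalues of a stochastic matrix of order $N_0\ge3$ satisfy $|\operatorname{Im}\zeta|\tan(\pi/N_0)\le1-\operatorname{Re}\zeta$ [24], and those of smaller order are real. Since $\operatorname{Im}\zeta\sim\sqrt\delta$ and $1-\operatorname{Re}\zeta\sim5\delta/2$, we obtain $N^*=\Omega(\delta^{-1/2})$.

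**Remark 3 (Role of Inconsistent Beliefs).** In the games of Theorem 2, and in every one-stage team, $W=\operatorname{Diag}[R_i^0](I-G^0)$ has a positive definite symmetric part. Suppose that beliefs are the conditionals of a common prior that gives each type positive probability. Then $Tz=z$ implies $\mathbb E[z(\theta)'Wz(\theta)]=0$, so $z=0$. This is the classical argument of [4], [5]. In these games, the equilibrium can fail only when beliefs have no such common prior.

### B. Undecidability

Fix disjoint recursively enumerable sets $E_+,E_-\subset\mathbb N$ that are *recursively inseparable*: no decidable set contains $E_-$ and avoids $E_+$ [25]. By the Davis–Putnam–Robinson–Matiyasevich theorem [26], there are $\nu\ge1$ and integer polynomials $\pi_\pm$ such that

$$e\in E_\pm\iff\pi_\pm(e,\xi)=0\text{ for some }\xi\in\mathbb N^\nu.$$

For matrices $M_0,M_1$ and a binary word $\sigma$, let $M_\sigma$ be the corresponding product. We first encode both sets in the sign of one series.

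**Lemma 3.** *There are $d\ge1$, $M_0,M_1\in\mathbb Q^{d\times d}$, and $y\in\mathbb Q^d$ with the following property. From $e\in\mathbb N$ one can compute $v\in\mathbb Q^d$, which defines $f(\sigma)=y'M_\sigma v$. From $e$ and any rational $r>0$ with $r(\|M_0\|_1+\|M_1\|_1)<1$, one can compute $c\in\mathbb Q$ such that*

$$\Delta=\sum_\sigma r^{|\sigma|}|f(\sigma)|-c$$

*is positive if $e\in E_+$ and negative if $e\in E_-$.*

*Proof.* Call a function on words *representable* if it has the form $y'M_\sigma v$ with rational data. Direct sums and Kronecker products show that sums and products of representable functions are representable.

Call a word *valid* if it consists of one bit $s$ followed by $\ell\ge0$ blocks of $\nu+1$ bits. For $a\le\nu$, let $\xi_a$ count the blocks whose $a$th bit is one. Let $j\in\{0,\dots,2^\ell-1\}$ be the integer whose binary digits are the last bits of the blocks.

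While a word is read, the vector $(1,s,\xi,j,2^\ell,2^{-\ell})$ can be updated by linear maps. The map depends only on the current bit and on a finite counter that records the position in the block or the start of the word. Use one copy of the vector space for each value of the counter. This shows that each coordinate, set to zero on invalid words, is representable. The same then holds for every polynomial in these coordinates.

Put $q_\pm=\pi_\pm(e,\xi)^2$ and

$$Q(q,J)=\tfrac12\big[(q-1)(q-2)+(J+1-q)(J+2-q)\big].$$

On valid words, define

$$\begin{aligned}
f&=s(q_+-1)+(1-s)(q_--2-j),\\
\tilde f&=s(q_+-1)+(1-s)\,2^{-\ell}Q(q_-,2^\ell).
\end{aligned}$$

Set both to zero on invalid words. Only the coefficients of these polynomials depend on $e$. Representing each monomial once gives fixed $y,M_0,M_1$ and computable $v,\tilde v$ with $f=y'M_\sigma v$ and $\tilde f=y'M_\sigma\tilde v$.

For integers $q\ge0$ and $J\ge\max\{q,1\}$, we have

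$$|q-1|=q-1+2\cdot\mathbf 1_{q=0},\qquad\sum_{j=0}^{J-1}|q-2-j|=Q(q,J)-2\cdot\mathbf 1_{q=0}.\tag{12}$$

For the second identity, split the sum at $j=q-2$ when $q\ge2$. For $q=1$ and $q=0$, the sums are $J(J+1)/2$ and $J(J+3)/2$, respectively.

Since $\xi_a\le\ell$, we can compute $\ell_0$ such that $q_-\le2^\ell$ whenever $\ell\ge\ell_0$. Define the rational number

$$c=y'(I-rM_0-rM_1)^{-1}\tilde v+\sum_{\sigma\text{ valid},\ \ell<\ell_0}r^{|\sigma|}\big(|f(\sigma)|-\tilde f(\sigma)\big).$$

Its first term is the absolutely convergent series $\sum_\sigma r^{|\sigma|}\tilde f(\sigma)$. Thus $\Delta$ is the sum of $r^{|\sigma|}(|f|-\tilde f)$ over valid words with $\ell\ge\ell_0$.

Group these words by everything except the last bits of their blocks. By (12), the sum of $|f|-\tilde f$ over a group is $2^{\ell+1}\mathbf 1_{q_+=0}$ if $s=1$, and $-2\cdot\mathbf 1_{q_-=0}$ if $s=0$. Every $\xi\in\mathbb N^\nu$ occurs for all large $\ell$. Since $E_+$ and $E_-$ are disjoint, $\Delta$ has the stated sign. ∎

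Next we consider block matrices whose blocks are indexed by *nodes*, which will be distributed among the robots. An *out-neighbor* of a node $a$ is a node $b$ with $G_{ab}\ne0$. A *loop* is a walk of positive length from node $0$ to node $0$ that does not visit $0$ in between.

**Lemma 4.** *Let $G$ be a block matrix with zero diagonal blocks.*

(a) *Suppose that node $0$ has dimension one and that deleting it leaves a matrix $G^\circ$ with $\rho(G^\circ)<1$. Let $\tau=\sum_{\text{loops }\omega}|G_\omega|$. Then $\tau<1$ implies $\rho(G)<1$, and $\tau>1$ implies $\rho(G)>1$.*

(b) *Assign nodes to robots so that each node and its out-neighbors belong to pairwise different robots. Grouping the blocks by robot gives a matrix with zero diagonal blocks and the same $\rho$.*

*Proof.* (a) For $0\le\zeta<1/\rho(G^\circ)$, the series $\tau(\zeta)=\sum_{\text{loops}}\zeta^{|\omega|}|G_\omega|$ is finite and continuous. A walk that visits $0$ splits uniquely into a part ending at its first visit, a sequence of loops, and a part starting at its last visit. Because node $0$ is scalar, $\|G_\omega\|_1$ is the product of the norms of these pieces. Therefore

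$$\sum_{\ell\ge0}s_\ell(G)\zeta^\ell=a_0(\zeta)+a_1(\zeta)\sum_{n\ge0}\tau(\zeta)^n,$$

where $a_0\ge0$ and $a_1\ge1$ are finite in the stated range. If $\tau(1)<1$, the series converges at some $\zeta>1$. If $\tau(1)>1$, it diverges at some $\zeta<1$. Its radius of convergence is $1/\rho(G)$.

(b) No nonzero block joins two nodes of one robot. A walk of robots and a starting node determine at most one walk of nodes along nonzero blocks. The norm $\|\cdot\|_1$ adds over blocks, so each $s_\ell$ is unchanged. ∎

**Theorem 3 (Inseparability).** *There is an integer $m$ with the following property. No algorithm halts on every rational one-stage three-robot physical game with all $m_i\le m$, accepts whenever $\rho^*<1$, and rejects whenever $\rho^*>1$. The same holds for one-stage four-robot teams.*

*Proof.* We show that such an algorithm would separate $E_-$ from $E_+$. Given $e$, take $f$ from Lemma 3.

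*Three robots.* Fix an admissible $r$ and compute $c$. If $c\le0$, then $\Delta\ge0$, so $e\notin E_-$ and we reject. Otherwise, use nodes $0,1,2,3$ of dimensions $1,d,d,d$, and put

$$G_{01}=y'/c,\quad G_{12}=G_{13}=I,\quad G_{21}=rM_0,\quad G_{31}=rM_1,\quad G_{30}=v.$$

All other blocks are zero. We have $\rho(G^\circ)^2\le r(\|M_0\|_1+\|M_1\|_1)<1$.

A contributing loop enters node $1$, makes any sequence of round trips to nodes $2$ and $3$, and returns to $0$ through node $3$. These loops correspond bijectively to binary words $\sigma$, with $G_\omega=r^{|\sigma|}f(\sigma)/c$. Hence $\tau=1+\Delta/c$.

Give node $i$ to robot $i$ for $i=1,2,3$, and give node $0$ to robot $2$. By Lemma 4, the grouped matrix has $\rho<1$ if $e\in E_-$ and $\rho>1$ if $e\in E_+$. If $I-G$ is singular, then $\rho\ge1$ and we reject. Otherwise, we run the supposed algorithm on the game from Lemma 2. This procedure always halts, accepts $E_-$, and rejects $E_+$, a contradiction.

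*Four teammates.* A team requires symmetric couplings, so walks can also run backward. We add two coordinates that make the unwanted loops nonnegative and leave the wanted ones unchanged.

Use nodes $0,\dots,6$ and the nine arrows

$$0\to5\to3\to1\to2\to4\to6\to0,\qquad2\to3,\qquad4\to1.$$

Define symmetric block matrices $X$ and $Y$ by the table below. Reversed arrows carry the transposes, and all other blocks are zero.

| Arrow | Block of $X$ | Block of $Y$ |
|---|---|---|
| $0\to5$ | $y'$ | $(1,0)$ |
| $6\to0$ | $v$ | $(0,1)'$ |
| $2\to3$ | $M_0$ | $E$ |
| $4\to1$ | $M_1$ | $E$ |
| Each other arrow | $I_d$ | $E$ |

Here $E=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. We consider only walks along these arrows and their reversals. Call a loop *forward* if it follows the arrows at every step. Forward loops correspond bijectively to words $\sigma$, with $|\omega|=7+3|\sigma|$ and $X_\omega=f(\sigma)$.

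We claim that $Y_\omega=0$ on forward loops and their reversals, and that $Y_\omega\ge1$ on all other loops. Each $Y_\omega$ is an entry of a product of copies of $E$ and $E'$, both of which are entrywise at least $I$.

- If the loop leaves $0$ through $5$ and returns through $6$, it is the $(1,2)$ entry. This is zero if no factor is $E'$, and at least one otherwise.
- If it leaves through $6$ and returns through $5$, apply the first case to its reversal.
- If it leaves and returns through the same node, it is a diagonal entry, which is at least one.

Choose an integer $\Lambda\ge\max_{a,b}\|X_{ab}\|_1$. Form a symmetric block matrix $C$ by placing $X$ and $\Lambda Y$ side by side, sharing only node $0$. Explicitly, $C_{ab}=\operatorname{Diag}[X_{ab},\Lambda Y_{ab}]$ and $C_{0b}=[X_{0b},\Lambda Y_{0b}]$ for $a,b\ne0$. On every loop,

$$C_\omega=X_\omega+\Lambda^{|\omega|}Y_\omega,\qquad|X_\omega|\le\Lambda^{|\omega|}.$$

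So $C_\omega=f(\sigma)$ on the forward loop of $\sigma$ and on its reversal, and $C_\omega\ge0$ on all other loops.

Choose an integer $t>s_1(C^\circ)$ large enough that $r=t^{-3}$ is admissible in Lemma 3, and compute $c$. The sign pattern above gives

$$\sum_{\text{loops}}t^{1-|\omega|}|C_\omega|=\kappa+2t^{-6}\Delta,\tag{13}$$

where

$$\kappa=\sum_{\text{loops}}t^{1-|\omega|}C_\omega+2t^{-6}\Big(c-\sum_\sigma r^{|\sigma|}f(\sigma)\Big).$$

The number $\kappa$ is rational and computable. Its first series equals $C_{0\bullet}(tI-C^\circ)^{-1}C_{0\bullet}'$, where $C_{0\bullet}=[C_{01},\dots,C_{06}]$. Its second equals $y'(I-rM_0-rM_1)^{-1}v$.

If $\kappa\le0$, then (13) gives $\Delta\ge0$ and we reject. Otherwise, put

$$R=\operatorname{Diag}[\kappa,tI,\dots,tI],\qquad G=R^{-1}C,\qquad W=R-C.$$

Then $\rho(G^\circ)<1$, and (13) gives $\tau=1+2t^{-6}\Delta/\kappa$.

Give node $i$ to robot $i$ for $i=1,\dots,4$. Give nodes $0,5,6$ to robots $1,4,3$, respectively. Each of the nodes $1,\dots,4$, together with its three neighbors, meets all four robots. Each of the nodes $0,5,6$, together with its two neighbors, meets robots $1,3,4$. Lemma 4 thus gives $\rho<1$ for $e\in E_-$ and $\rho>1$ for $e\in E_+$.

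If $\rho<1$, the symmetric matrix $R^{-1/2}CR^{-1/2}$, which is similar to $G$, has spectral radius less than one. Then $W\succ0$. We may therefore reject if $W$ is not positive definite. Otherwise, we run the supposed algorithm on the team from Lemma 2. This again separates $E_-$ from $E_+$.

Both constructions have action dimensions at most $m=2d+4$. ∎

**Corollary 1 (No Computable Criterion or Guarantee).** *Consider either class of games in Theorem 3, with $\eta_i=1/N$.*

(a) *It is undecidable whether the nonsingularity hypothesis of [1, Theorem 1] holds for all finite type sets and beliefs. Equivalently, it is undecidable whether every information structure has a PBNE.*

(b) *It is undecidable whether the PoD is bounded away from zero over structures with a unique PBNE.*

(c) *No total computable function of the game bounds $N^*$ from above on all games with $\rho^*>1$.*

(d) *No total computable function of the game with positive rational values bounds the PoD from below on all games with $\rho^*<1$.*

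*Proof.* By Theorem 1 and Proposition 1, the properties in (a) and (b) hold when $\rho^*<1$ and fail when $\rho^*>1$. Deciding either would contradict Theorem 3.

(c) Given such a bound, Tarski's procedure [27] decides whether some belief matrices within that size satisfy $\det(I-T^0)=0$. Accepting exactly when none do would contradict Theorem 3.

(d) Let $b$ be the computed bound. Search in parallel for an $\ell$ with $s_\ell(G^0)<1$, and for a rational structure with nonsingular $I-T^0$ and $p^\eta<b$. If $\rho^*<1$, only the first search succeeds. If $\rho^*\ge1$, only the second succeeds, by the proof of Theorem 1(b) and the continuity of $p^\eta$ near a nonsingular structure. This decides whether $\rho^*<1$, a contradiction. ∎

**Remark 4 (Calibrated Beliefs).** Adding an initial stage with $B_i^0=0$ leaves $\rho^*$ unchanged and moves the coupling matrix to stage $1$. By the last statement of Theorem 1, the conclusions about the PoD in Corollary 1 also hold for two-stage games with calibrated structures. This is the convention under which [1] introduces the PoD.

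## V. Conclusion and Future Work

For LQ games with private targets and prescribed beliefs, the nonsingularity hypothesis of Huang and Zhu can be dropped when the cognitive radius is less than one, and it cannot be dropped when the radius exceeds one. The same radius determines whether the price of deception stays away from zero. At distance $\delta$ above the threshold, the worst-case number of types needed to destroy the equilibrium has order $\delta^{-(m-1)/2}$. An eigenvalue test settles the case of two robots, while no complete algorithmic test exists for three robots or for teams of four.

Several questions remain. Our lower bounds do not cover teams of exactly three robots. The dimension in Theorem 3 comes from a Diophantine representation, and we have not estimated it. The positive result in Theorem 1(a) does not cover type-dependent matrices, or multi-stage equilibria in which robots anticipate Bayesian updates.
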